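# Correlation Clustering Revisited Again: The 4/3 Bound from Two Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Liberty proposed measuring a clustering against an unknown ground truth instead of against the inconsistent similarity function given as input. Their main theorem says that every input can be replaced by a pseudometric whose error, against every ground truth at once, is at most 4/3 times that of the input. Rounding loses a further 3/2 and gives a factor 2 approximation.

In this work we give a short, self-contained proof of the 4/3 theorem. The pseudometric is an explicit average of two Euclidean projections. The original argument uses a differential equation and a long enumeration of cases. It also contains an error: the pseudometric it constructs can have ratio arbitrarily close to 2. Our proof shows that the theorem is nevertheless true as stated. We also verify by hand the 3/2 rounding bound, whose original proof is computer aided.

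## 1 Introduction

In Correlation Clustering, introduced by Bansal, Blum and Chawla [1], each pair of elements is labeled similar or dissimilar, and one seeks a clustering that contradicts few labels. Ailon and Liberty [2] regard the labeling $h$ as a corrupted copy of a true clustering $\tau$. They ask for an output whose distance from $\tau$ is at most $C$ times that of $h$, whatever $\tau$ may be. Their main result achieves $C=4/3$ when the output and the truth are both allowed to be pseudometrics.

**The Original Argument.** In [2], violated triangles move the input according to a differential equation. The analysis tracks the decay of the violations and integrates the change in cost. It rests on an appendix that enumerates configurations of four points. A factor of $n-2$ is lost in the decay rate, and the limit of the process does not satisfy the claimed bound (see Appendix A). We know of no other proof of the theorem.

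**Two Projections.** We start from the pseudometric $x_0$ nearest to $h$ in Euclidean distance. The main step amounts to the identity
$$\|x_0-h\|_1=3\,\|x_0-h\|_2^2 ,$$
which holds because only the triangles violated by $h$ itself take part in the projection. Completing a square then shows that $\frac23x_0+\frac13\tau$ has ratio at most $4/3$ against $\tau$. This solution depends on the unknown truth, and a second projection removes the dependence.

Several ingredients come from earlier work. Projection onto the metrics is the metric nearness problem of Brickell et al. [3]. Our Lemma 3.1 is a reformulation, with a short proof, of the four-point Lemma A.1 of [2]. We phrase it using the repair step of Cohen-Addad et al. [4], who show by similar estimates that this step creates no new violated triangle. Truncation to $[0,1]$ is used much as in Veldt et al. [5, Lemma 7]. Mixing a solution with $\tau$ itself is modeled on the best-of-two analysis of consensus clustering by Ailon, Charikar and Newman [6]. The analysis of pivot rounding through triples is also due to [6]. We use its round-by-round form from Chawla et al. [7], who give another computer aided 3/2 bound.

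Section 2 states the results, and Section 3 contains the whole proof of the main theorem. Section 4 treats rounding and is independent of Section 3. Section 5 closes with some remarks.

## 2 Definitions and Statement of Results

Let $V$ be a set of $n$ elements. We identify symmetric functions on $V\times V$ that vanish on the diagonal with vectors indexed by unordered pairs. The inner product is the standard one, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ acts coordinatewise.

As in [2], $\mathcal K$ is the set of $[0,1]$-valued vectors and $\mathcal I$ is the set of $\{0,1\}$-valued ones. The set $\Delta\subseteq\mathcal K$ consists of the vectors obeying all triangle inequalities, and $\mathcal C=\mathcal I\cap\Delta$ is the set of clusterings (the value 1 means "separated"). The cost is
$$f(\tau,x)=\sum_{e}\Big[\tau(e)\big(1-x(e)\big)+\big(1-\tau(e)\big)x(e)\Big]=\langle x,\mathbf 1\rangle+\langle\tau,\mathbf 1-2x\rangle .$$
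For an input $h\in\mathcal I$, let $(x_{LP},C_{LP})$ be an optimal solution of
$$\text{LP:}\qquad \text{minimize } C\quad\text{s.t.}\quad x\in\Delta,\quad C\ge1,\quad f(\tau,x)\le Cf(\tau,h)\ \text{ for all }\tau\in\Delta .$$

Let $\Pi$ be the Euclidean projection onto the convex polytope $\Delta$. Recall that $\Pi(y)$ is the unique point of $\Delta$ satisfying
$$\langle y-\Pi(y),\ \tau-\Pi(y)\rangle\le0\qquad\text{for all }\tau\in\Delta. \tag{1}$$

Our first statement is the main theorem of [2], together with an explicit solution.

**Theorem 2.1.** *Given $h\in\mathcal I$, put*
$$x_0=\Pi(h),\qquad \sigma=\Pi\big(4h-2x_0-\tfrac12\mathbf 1\big),\qquad x=\tfrac23x_0+\tfrac13\sigma\in\Delta .$$
*Then $f(\tau,x)\le\frac43f(\tau,h)$ for all $\tau\in\Delta$. In particular, $C_{LP}\le4/3$.*

The second is the rounding theorem of [2]. Here $QC(x)$ is the output distribution of their algorithm QuickCluster, recalled in Section 4.

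**Theorem 2.2.** *If $x\in\Delta$ and $\tau\in\mathcal C$, then $E_{X\sim QC(x)}[f(\tau,X)]\le\frac32f(\tau,x)$.*

As observed in [2], the ellipsoid method solves LP in polynomial time, because a most violated constraint is found by maximizing an affine function of $\tau$ over $\Delta$. Rounding $x_{LP}$ therefore gives the factor 2 result along with its certificate.

**Corollary 2.3.** *Given $h\in\mathcal I$, one can compute $C_{LP}$ and sample a clustering $X$ in polynomial time so that, for all $\tau\in\mathcal C$,*
$$E[f(\tau,X)]\le\tfrac32C_{LP}\,f(\tau,h)\le2f(\tau,h).$$

## 3 Projecting h Onto the Metrics: A Quadratic Program

Here we prove Theorem 2.1. A *triangle* $T=(uv;w)$ is a pair $\{u,v\}$ together with a third element $w$. Its three edges are $uv$, $uw$ and $wv$, and its signed *gap* in a vector $k$ is the linear function
$$g_T(k)=k(u,v)-k(u,w)-k(w,v).$$
Call $T$ *bad* if $g_T(h)>0$, that is, if $h(u,v)=1$ and $h(u,w)=h(w,v)=0$. For a bad triangle and any $k\in\mathcal K$,
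$$\sum_{e\in T}|k(e)-h(e)|=1-g_T(k). \tag{2}$$

For $k\in\mathcal K$ and $s\in V$, let $k^s$ be obtained by moving each $k(u,v)$ to the nearest value consistent with the distances to $s$:
$$k^s(u,v)=\max\Big\{|k(u,s)-k(v,s)|,\ \min\{k(u,v),\ k(u,s)+k(v,s)\}\Big\}.$$
Pairs containing $s$ do not move. This operation never worsens a violation.

**Lemma 3.1.** *If $g_T(k)\ge0$, then $g_T(k^s)\le g_T(k)$.*

*Proof.* Let $T=(uv;w)$, let $\alpha,\beta,\gamma$ be the values $k(u,s),k(v,s),k(w,s)$, and put $S=k^s(u,w)+k^s(w,v)$. We always have $S\ge|\alpha-\gamma|+|\gamma-\beta|\ge|\alpha-\beta|$.

If the value on $uw$ was lowered, then $S\ge(\alpha+\gamma)+(\beta-\gamma)=\alpha+\beta$. The same holds if the value on $wv$ was lowered. If neither was, then $S\ge k(u,v)-g_T(k)$. Hence $S+g_T(k)$ is at least both terms of the maximum defining $k^s(u,v)$. □

**Lemma 3.2.** *Let $z=|x_0-h|$. For every $\tau\in\Delta$, the vector $d=|\tau-h|$ satisfies*
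$$\langle z,z\rangle\ \le\ \tfrac13\langle z,\mathbf 1\rangle\ \le\ \langle z,d\rangle. \tag{3}$$

*Proof.* Write $t_+=\max\{t,0\}$. For $\lambda>0$, let $k$ minimize the differentiable function
$$\Phi(k)=\|k-h\|_2^2+\lambda\sum_T\big(g_T(k)_+\big)^2$$
over all real vectors. Truncating a vector to $[0,1]$ increases no $(g_T)_+$: if $(uv;w)$ has a positive gap afterwards, then $uv$ was not raised to 0, and $uw,wv$ were not lowered to 1. Truncation also brings any vector outside $\mathcal K$ strictly closer to $h$. So $k\in\mathcal K$.

Put $y_T=\lambda\,g_T(k)_+\ge0$. The gradient of $\Phi$ vanishes at $k$, which says that
$$k(u,v)-h(u,v)=\sum_{s\ne u,v}\big(y_{(us;v)}+y_{(vs;u)}-y_{(uv;s)}\big)=\lambda\sum_{s\in V}\big(k^s(u,v)-k(u,v)\big). \tag{4}$$
For the second equality, note that $y_{(us;v)}+y_{(vs;u)}$ is $\lambda$ times the amount by which $k(u,v)$ falls below $|k(u,s)-k(v,s)|$, and $y_{(uv;s)}$ is $\lambda$ times the amount by which it exceeds $k(u,s)+k(v,s)$.

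If $y_T>0$, then applying $g_T$ to (4) and using Lemma 3.1 gives $g_T(h)\ge g_T(k)>0$. So *only bad triangles have positive weight*. In (4), a bad triangle contributes $-y_T$ to its edge with $h=1$ and $+y_T$ to its two edges with $h=0$. Nothing cancels, and therefore $z_\lambda=|k-h|$ satisfies
$$z_\lambda(e)=\sum_{T\ni e}y_T .$$
With $Y=\sum_Ty_T$, this and (2) give
$$\langle z_\lambda,\mathbf 1\rangle=3Y,\qquad \langle z_\lambda,z_\lambda\rangle=\sum_Ty_T\big(1-g_T(k)\big)\le Y,\qquad \langle z_\lambda,d\rangle=\sum_Ty_T\big(1-g_T(\tau)\big)\ge Y .$$
Thus (3) holds for $z_\lambda$.

Now let $\lambda\to\infty$ along a sequence for which $k$ converges, say to $k_\infty\in\mathcal K$. Since $\Phi(k)\le\Phi(0)=\|h\|_2^2$, the limit has no positive gap, so $k_\infty\in\Delta$. By continuity, (3) holds for $z_\infty=|k_\infty-h|$ and every $\tau\in\Delta$. In particular
$$\langle h-k_\infty,\ \tau-k_\infty\rangle=\langle z_\infty,\ z_\infty-d\rangle\le0,$$
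and (1) identifies $k_\infty$ as $x_0$. □

*Proof of Theorem 2.1.* Let $D(\tau)=f(\tau,x)-\frac43f(\tau,h)$. The point $\sigma$ is chosen to be the worst ground truth for $x$. Indeed, for every $\tau\in\Delta$, (1) gives
$$D(\tau)-D(\sigma)=\big\langle\tau-\sigma,\ (\mathbf 1-2x)-\tfrac43(\mathbf 1-2h)\big\rangle=\tfrac23\big\langle\tau-\sigma,\ 4h-2x_0-\tfrac12\mathbf 1-\sigma\big\rangle\le0 .$$

It remains to show $D(\sigma)\le0$. Put $z=|x_0-h|$ and $d=|\sigma-h|$. As $h$ is $\{0,1\}$-valued, $|x-h|=\frac23z+\frac13d$. Complementing both arguments of $f$ on the pairs where $h=1$ does not change its value, so
$$f(\sigma,x)=f\big(d,\tfrac23z+\tfrac13d\big),\qquad f(\sigma,h)=\langle d,\mathbf 1\rangle .$$
Consequently
$$\tfrac32D(\sigma)=\langle z,\mathbf 1\rangle-2\langle z,d\rangle-\langle d,d\rangle=\Big[\langle z,\mathbf 1\rangle+\langle z,z\rangle-4\langle z,d\rangle\Big]-\|d-z\|_2^2 .$$
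By (3), $\langle z,\mathbf 1\rangle\le3\langle z,d\rangle$ and $\langle z,z\rangle\le\langle z,d\rangle$, so the bracket is at most 0. □

## 4 QuickCluster without a computer

We turn to Theorem 2.2. Fix $x\in\Delta$ and $\tau\in\mathcal C$. For each pair, put $a=\frac32x$ and $b=\frac32(1-x)$. Let $p$ be $a-\frac14$ truncated to $[0,1]$; this is the tweaked value $\psi(x)$ of [2]. Then $q=1-p$ is $b-\frac14$ truncated to $[0,1]$. On every pair,
$$a\ge p,\qquad b\ge q,\qquad p>0\Rightarrow a\ge p+\tfrac14,\qquad q>0\Rightarrow\big(b\ge q+\tfrac14\ \text{ and }\ a\le p+\tfrac14\big). \tag{5}$$

In each round, QuickCluster picks a uniformly random center $w$ among the elements not yet clustered. Every other such element $u$ joins the cluster of $w$ independently with probability $q(u,w)$. Rounds continue until all elements are clustered.

### 4.1 The Expected Cost of a Round

A pair is *settled* in the first round in which one of its elements is clustered. At that moment it receives a budget of $a$ if $\tau=0$ and of $b$ if $\tau=1$, and it pays 1 if the output disagrees with $\tau$ on it. The budgets total $\frac32f(\tau,x)$ and the payments total $f(\tau,X)$. It is therefore enough to show that each round has nonnegative expected surplus (budget minus payment), given the set $F$ of elements remaining at its start.

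This expectation is $1/|F|$ times a sum over all centers $w\in F$ and pairs $e\subseteq F$. A term with $w\in e$ equals $a-p$ or $b-q$, and is nonnegative by (5). We group the other terms by the triple $e\cup\{w\}$.

Number the edges of a triple $1,2,3$, and let $(i,j,l)$ range over the cyclic shifts of $(1,2,3)$. If the center is opposite edge $i$, that edge is settled with probability $1-p_jp_l$. Its expected surplus is
$$A_i=a_i(1-p_jp_l)-p_jq_l-q_jp_l\quad\text{if }\tau_i=0,\qquad\quad B_i=b_i(1-p_jp_l)-q_jq_l\quad\text{if }\tau_i=1 .$$
A clustering separates three, none or two of the pairs of a triple. So the next lemma finishes the proof of Theorem 2.2.

### 4.2 Three Inequalities

**Lemma 4.1.** *The sums $B_1+B_2+B_3$, $\ A_1+A_2+A_3$ and $A_1+B_2+B_3$ are nonnegative.*

*Proof.* We use (5) and the triangle inequality for $a$ throughout.

*First sum.* We have $B_i\ge q_iq_j-q_jq_l$, and these bounds add up to 0.

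*Second sum.* Call it $A$, and assume by symmetry that $p_1\le p_2\le p_3$.

If $p_2=0$, then $A=a_1+a_2+a_3-2p_3\ge2(a_3-p_3)\ge0$.

If $p_1=0<p_2$, then both $a_1$ and $1-p_2p_3$ are at least $p_3-p_2$. Hence
$$A\ge(p_3-p_2)^2+\tfrac12-p_2-p_3+2p_2p_3=\tfrac12(p_3-p_2)^2+\tfrac12(1-p_2-p_3)^2 .$$

If $p_1>0$, substituting $a_i\ge p_i+\frac14$ gives
$$4A\ \ge\ Q:=3q_1q_2q_3-\sum_ip_iq_jq_l+2\sum_iq_ip_jp_l .$$
Moreover $p_3\le p_1+p_2+\frac14$. This is trivial if $p_2=1$, and otherwise follows from $a_3\le a_1+a_2$. We show that this constraint implies $Q\ge0$. By continuity we may assume $p_3<1$. With $o_i=p_i/q_i$ and $m=o_1+o_2$,
$$Q/(q_1q_2q_3)\ \ge\ 3-m+(2m-1)\,o_3 .$$
If $m\ge\frac12$, then $o_3\ge m/2$ bounds this below by $m^2-\frac32m+3>0$. If $m<\frac12$, then $p_3\le m+\frac14<\frac34$, and $o_3<3$ bounds it below by $5m\ge0$.

*Third sum.* If $q_2,q_3>0$, then $b_i-a_i\ge q_i-p_i$ for $i=2,3$. Substituting and expanding gives
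$$(B_2-A_2)+(B_3-A_3)\ge4p_1q_2q_3\ge0,$$
so the third sum is at least the second.

Otherwise we may assume $q_3=0$. Put $c=a_1+b_3$, and note that $c\ge b_2$ by the triangle inequality. Since $1-p_1p_2\ge q_2$,
$$A_1+B_2+B_3\ge(c-1)q_2+(b_2-q_2)q_1 .$$
This is nonnegative if $q_2=0$ or $c\ge1$. In the remaining case let $t=c-\frac14$. Then $b_2-q_2\ge\frac14$, so $0<q_2\le t<\frac34$, and also $p_1\le t$. The right side is thus at least
$$\big(t-\tfrac34\big)t+\tfrac14(1-t)=\big(t-\tfrac12\big)^2\ge0. \qquad\square$$

## 5 Discussion

### 5.1 Connection to the Pythagorean property

Ailon and Liberty liken their problem to the Pythagorean inequality for Bregman projections. The proof above uses that inequality directly, in its Euclidean form (1). The one extra fact it needs about $\Delta$ is $\|x_0-h\|_1=3\|x_0-h\|_2^2$, which is (3) at $\tau=x_0$. This identity converts a guarantee on squared error into a guarantee on $f$.

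### 5.2 Other

- The constant $4/3$ is optimal. On three elements take $h=(1,0,0)$ and $\tau=(\frac23,\frac13,\frac13)$. Then $f(\tau,h)=1$, while $f(\tau,x)=\frac43+\frac13(x_2+x_3-x_1)\ge\frac43$ for every $x\in\Delta$.

- The bare factor 2, without the certificate $C_{LP}$, is also obtained in [2] by running QuickCluster on $h$ itself. This follows from the accounting of Section 4.1 with budgets $2d$, where $d=|\tau-h|$. A pair settled in agreement with $h$ has surplus $d(e)\ge0$. A pair is settled against $h$ exactly when it forms a bad triangle $T$ with the center. The three terms of such a triangle sum to $\sum_{e\in T}(3d(e)-1)$, which is nonnegative by (2).

## A The limit of the differential equation

Nothing above depends on this appendix. In our notation, the process of [2] is
$$\frac{dh_t}{dt}=\frac1{n-2}\sum_{s\in V}\big(h_t^s-h_t\big),\qquad h_0=h .$$
Their Lemma 3.1 claims that positive gaps decay at least as fast as $e^{-3t}$, but its proof drops the factor $1/(n-2)$. Their Lemma 3.3 deduces that the limit $x_{dif}$ has ratio at most $4/3$. Both statements fail for every $n\ge4$.

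Let $h$ equal 1 on a single pair $uv$ and 0 elsewhere. The solution has a value $\alpha(t)$ on $uv$, a value $\beta(t)$ on the $2(n-2)$ pairs meeting $uv$ in one element, and 0 on the rest. Only the triangles $(uv;s)$ are violated, and
$$\alpha'=-(\alpha-2\beta),\qquad \beta'=\frac{\alpha-2\beta}{n-2}.$$
Hence the gap is $\alpha-2\beta=e^{-nt/(n-2)}$, while $\alpha+(n-2)\beta=1$ at all times. In the limit, $\alpha=2/n$ and $\beta=1/n$. Against the one-cluster truth $\tau=0$ we get
$$f(\tau,h)=1,\qquad f(\tau,x_{dif})=2-\frac2n>\frac43 .$$
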